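# Label-Guided Freezing: Minimax Test-Time Probing under Spurious Correlations and Feature Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Zou and Zhang (2023) proved that Freeze then Train (FTT) reaches the optimal test-time probing error when the core signal lies in a few leading eigenvectors of the core covariance. We show that without this alignment, FTT can lose an arbitrarily large factor, whichever label-free method fills its freeze stage. We then give a freeze stage that uses labels and needs no alignment. With $r$ frozen features, its error is within a factor $1+1/r$ of the optimum for every core covariance, every core signal and all but finitely many spurious noise levels. It is exactly optimal under the original hypotheses, and a single frozen feature gives exact optimality when the core noise exceeds the spurious noise. We also determine the limit for all learners. If the spurious signal occupies $s\le 2m-1$ noise levels, the minimax efficiency of $m$ linear features is exactly $1-s/(4m-2)$. Both guarantees extend to finite Gaussian samples.

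## 1 Introduction

A feature such as an image background may predict the label during training and stop doing so after deployment. Kirichenko et al. (2023) showed that refitting the last layer in the new environment often repairs the resulting model. This repair can only use what the representation has kept.

Ye, Zou and Zhang (2023) studied this issue in a two-layer linear network. They found that empirical risk minimization (ERM) keeps too little when the core noise is larger than the spurious noise. Their remedy, FTT, freezes leading principal components and trains the other features. Their Theorem 3, which we call the *FTT bound*, gives a probing error of at most $\mathrm{err}^*_{te}+O(1/t)$ at training time $t$. It assumes that:

- the core coefficient lies in the top $k$ eigenvectors of the core covariance, and more than $k$ features are frozen;
- these $k$ eigenvalues exceed both noise variances, and all core eigenvalues are distinct;
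- the trained part of the predictor stays away from zero at all times;
- data are infinite, the spurious noise is isotropic, and the noise levels avoid one exceptional equality.

The first assumption is severe. For a generic core coefficient, $k$ is the full core dimension. Two questions follow. *Can a few features guarantee good probing with no alignment at all? What is the best guarantee that any $m$ features can offer?*

We answer both questions. Theorem 1 shows that label-free freezing fails without alignment. Theorem 2 computes the exact minimax value over all learners, for every width. Theorem 3 is our replacement for the FTT bound. It reaches the same optimum under weaker hypotheses, and it gives a dimension-free guarantee when alignment fails entirely. Theorem 4 treats finite samples.

**Related works on test-time probing.** The FTT bound is the closest result we know. Chen et al. (2023) probe orthogonal predictive features. Their bias bound is expressed through the distance from the target predictor to the learned subspace, and scales as $\sqrt{1-m/d}$ for random subspaces. Holstege et al. (2026) study whitening before probing. Label-conditional moments are used to isolate spurious directions by Chen et al. (2021) and Wang et al. (2023), who need several training environments. Neuhaus et al. (2022) find such directions empirically by class-wise PCA. Aimoldin et al. (2026) obtain an exact minimax value for a different task, erasing an estimated mean shift.

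**Related works on dimension reduction and approximation.** Ranking eigen-directions by their Mahalanobis contribution goes back to Chang (1983). The components we rank span the envelope of Cook et al. (2010). Our randomized learner follows the randomized approximation of ellipsoids (Mathé, 1991; Novak, 1992), and the minimax lower bound uses the averaging argument for widths (Ismagilov, 1968). The new steps in Theorem 2 are a single quadratic form that controls every possible core/spurious split, and a sharp bound on its spectrum.

## 2 Preliminary

Vectors are columns and $[N]=\{1,\dots,N\}$. Matrix norms are operator norms unless marked. For a symmetric matrix $M$, the matrix $M_+$ replaces its negative eigenvalues by zero.

**Test-time probing.** A representation is a matrix $W\in\mathbb R^{d\times m}$. Its probing error in the test environment $\mathcal E_{te}$ is
$$\ell_{te}(W)=\min_b\tfrac12\mathbb E_{te}(y-x^\top Wb)^2 .$$
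This depends only on the column span, so we also apply $\ell_{te}$ to subspaces. We write $\mathrm{err}^*_{te}=\ell_{te}(I_d)$ and call $\mathrm{eff}(W)=\mathrm{err}^*_{te}/\ell_{te}(W)$ the *efficiency* of $W$.

**Goal.** We want efficiency close to one with $m\ll d$, using only the training environment $\mathcal E_{tr}$.

## 3 Theory: What a Small Representation Can Preserve

This section describes the limits that apply to feature learners. All proofs are in Appendices A and B.

### 3.1 Problem Setup

**Data generation mechanism.** Let
$$y=\beta^\top x_1+\epsilon_{core},\qquad 
x_2=\begin{cases}\gamma y+\epsilon_{spu}&\text{in }\mathcal E_{tr},\\ \epsilon_{spu}&\text{in }\mathcal E_{te},\end{cases}\qquad x=U\binom{x_1}{x_2}.$$
Here $x_1,\epsilon_{core},\epsilon_{spu}$ are independent, $\beta\neq0$, and $\Sigma=\mathbb E x_1x_1^\top\succ0$. The noises are centered, with variance $\eta_{core}^2>0$ and covariance $\Omega\succ0$. The unknown orthogonal matrix $U$ expresses that the learner is not told which features are spurious. Ye et al. consider $\Omega=\eta_{spu}^2I$ and $\|\beta\|=\|\gamma\|=1$.

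Define the training moments
$$\sigma^2=\mathbb Ey^2,\qquad H=\mathbb E_{tr}xx^\top,\qquad \mu=\mathbb E_{tr}[xy]/\sigma,\qquad C=H-\mu\mu^\top .$$
In the coordinates $(x_1,x_2)$, direct computation gives $\mu=\mu_{core}+\mu_{spu}$ and
$$\mu_{core}=\binom{\Sigma\beta/\sigma}{0},\quad \mu_{spu}=\binom0{\sigma\gamma},\quad C=\begin{pmatrix}C_1&0\\0&\Omega\end{pmatrix},\quad C_1=\Sigma-\frac{\Sigma\beta\beta^\top\Sigma}{\sigma^2}\succ0. \tag{1}$$
So $C$ is block diagonal, although $H$ is not. For $s\ge1$, let $\mathcal P_s$ be the class of instances, in any dimension, that satisfy two conditions.

- **(A1)** No eigenspace of $C$ carries a nonzero projection of both $\mu_{core}$ and $\mu_{spu}$.
- **(A2)** At most $s$ eigenspaces of $C$ carry a nonzero projection of $\mu_{spu}$.

For isotropic spurious noise, (A2) holds with $s=1$. Condition (A1) then excludes only finitely many values of $\eta_{spu}$, whatever $\Sigma$, $\beta$ and $\eta_{core}$ are.

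**Models and optimization.** The representation is $W=(F,W_{sl})$. The frozen block $F$ has fewer than $m$ columns, which are linearly independent. The head is $b=(b_{fr},b_{sl})$ and the predictor is $v=Wb$. We run gradient flow on $\frac12\mathbb E_{tr}(y-x^\top v)^2$. With $v^*=\sigma H^{-1}\mu$ and $g=H(v^*-v)$, the flow is
$$\dot W_{sl}=g\,b_{sl}^\top,\qquad \dot b=W^\top g. \tag{2}$$

### 3.2 Theoretical Analysis: Labels and Width Matter

Let $a=C^{-1/2}\mu$. Its nonzero projections on the eigenspaces of $C$ are the *components* $a_1,\dots,a_N$. We order them by decreasing *weight* $w_i=\|a_i\|^2$ and write $a_T=\sum_{i\in T}a_i$. Let $\Pi_W$ be the orthogonal projection onto the span of $C^{1/2}W$.

**Lemma 1.** *Put $a_{core}=C^{-1/2}\mu_{core}$ and $A=\|a_{core}\|^2$. Then $A=\sigma^2/\eta_{core}^2-1$, the vector $C^{1/2}v^*$ is a positive multiple of $a$, and*
$$\mathrm{eff}(W)=\frac{1+\|\Pi_Wa_{core}\|^2}{1+A}.$$
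*In $\mathcal P_s$, we have $a_{core}=a_T$ for some $T\subseteq[N]$ with $|T|\ge N-s$.*

Thus the test environment deletes at most $s$ components, and the learner does not know which. Computing the components requires labels. The next theorem shows that no label-free freeze stage, PCA included, can substitute for them.

**Theorem 1 (Label-Free Lower Bound).** *Fix $m>r\ge0$ and $K>1$. Consider any rule that maps the training law of $x$ to a matrix $F$ with $r$ orthonormal columns. Let the entries of $W_{sl}(0)$ be independent and uniform on $[-c_d,c_d]$, where $dc_d^2\to c\in(0,\infty)$. Let $b(0)$ be independent of them, with a density that does not depend on $d$. Xavier initialization has this form.*

*Then there are Gaussian instances in $\mathcal P_1$, with $\Omega=\eta_{spu}^2I$, $\|\beta\|=\|\gamma\|=1$ and $\eta_{spu}<\eta_{core}$, such that*
$$\mathbb P\Big(\liminf_{t\to\infty}\ell_{te}(W(t))\ge K\,\mathrm{err}^*_{te}\Big)\to1\qquad\text{as } d\to\infty\text{ through even integers}.$$

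Now let a *learner* be any map, possibly randomized, from the training law of $(x,y)$ to a matrix $W\in\mathbb R^{d\times m}$.

**Theorem 2 (Minimax Value).** *For all integers $m,s\ge1$,*
$$\sup_{\text{learners}}\ \inf_{\mathcal P_s}\ \mathbb E\,\mathrm{eff}(W)=\rho(m,s):=\begin{cases}1-\dfrac{s}{4m-2},& s\le 2m-1,\\[2mm] \dfrac{m}{s+1},& s\ge 2m-1,\end{cases}$$
*and an explicit learner attains the supremum. Moreover, for $m\ge16s$,*
$$\frac{s}{4m}\le\inf_{\text{learners}}\sup_{\mathcal P_s}\frac{\mathbb E\,\ell_{te}(W)-\mathrm{err}^*_{te}}{\mathrm{err}^*_{te}}\le\frac{s}{4m}\Big(1+O\big(\sqrt{s/m}\big)\Big),\tag{3}$$
*with an absolute implied constant.*

The guarantee is uniform over dimensions, spectra and noise levels. For $s=1$, the unavoidable loss factor is $1/\rho=1+1/(4m-3)$. No such guarantee is possible if (A1) is dropped.

**Proposition 1.** *Over instances of dimension $d\ge2$ with $\Omega=I$, without (A1), every learner has worst-case expected efficiency at most $m/(d-1)$.*

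## 4 Method: Freezing with Labels

### 4.1 Method: Label-Guided FTT

A heavy spurious component is harmful, so we store it separately and let the probe subtract it. A light one does little harm. It therefore suffices to freeze the heaviest components, without deciding which of them are spurious.

**Step 1. Freeze stage.** Given $r<m$, compute $C$, $\mu$ and the components. Let $F$ have the columns $C^{-1/2}a_i$ for $i\le\min(r,N)$.

**Step 2. Train stage.** Draw $(W_{sl}(0),b(0))$ from any law with a density, and run (2).

The method uses no group labels and no knowledge of $s$.

### 4.2 Theoretical Guarantees of Label-Guided FTT

**Theorem 3 (Alignment-Free Bound).** *For every instance in $\mathcal P_s$ and every $r\ge s$, almost surely*
$$\ell_{te}(W(t))\le\Big(1+\frac sr\Big)\mathrm{err}^*_{te}+O(e^{-ct}).$$
*The constant $c>0$ and the implied constant depend on the instance and the initialization. The bound improves to*
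$$\ell_{te}(W(t))\le\mathrm{err}^*_{te}+O(e^{-ct})$$
*in each of the following cases.*

- *(a) $\beta$ lies in the span of some $k$ eigenvectors of $\Sigma$, leading or not, and $r\ge k+s-1$.*
- *(b) $\Omega=\eta_{spu}^2I$, $\|\gamma\|=1$ and $r\ge\eta_{spu}^2/\eta_{core}^2$, with no condition on the direction of $\beta$.*

*The hypotheses of the FTT bound imply membership in $\mathcal P_1$ and case (a).*

Case (b) covers the regime $\eta_{core}>\eta_{spu}$ that motivated FTT. There, one frozen feature reaches the optimum, including on the instances of Theorem 1. For $m=r+1$, Theorem 2 shows that the term $s/r$ is within a factor $4(r+1)/r$ of the best possible.

For finite samples, replace $\sigma,H,\mu,C$ by their sample versions. Sort the eigenvalues of $\hat C$, and cut the list wherever consecutive logarithms differ by at least $\Delta/2$. The *plug-in* learners use the spectral subspaces of the resulting groups in place of eigenspaces.

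**Theorem 4 (Finite-Sample Bound).** *Suppose the data are centered Gaussian and $\Omega$ has at most $s$ distinct eigenvalues. Suppose $|\log(\lambda/\omega)|\ge\Delta$ for all eigenvalues $\lambda$ of $C_1$ and $\omega$ of $\Omega$, where $\Delta\in(0,1]$. For $n$ training samples and $\delta\in(0,1)$, put*
$$\kappa=1+\eta_{core}^2\gamma^\top\Omega^{-1}\gamma,\qquad \xi=\frac1\Delta\sqrt{\frac{s\kappa\,(d+\log(2/\delta))}{n}} .$$
*There is an absolute constant $c_0$ such that, if $c_0\xi\le1$, the following hold with probability at least $1-\delta$ over the sample.*

1. *For $r\ge s$, plug-in label-guided FTT, trained on the empirical loss, almost surely satisfies $\limsup_t\ell_{te}(W(t))\le(1+s/r+c_0\xi)\,\mathrm{err}^*_{te}$.*
2. *The plug-in learner of Theorem 2 has expected efficiency at least $\rho(m,s)-c_0\xi$.*

### 4.3 Discussions on Label-Guided FTT

**Conditioning.** Theorem 4 needs no gaps within the core spectrum and does not involve the condition number of $\Sigma$.

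**Computational cost.** The freeze stage takes one eigendecomposition, as PCA does.

**Scope.** All results concern linear features and orthogonal mixing. The minimax lower bound is over $\mathcal P_s$, which leaves $\|\beta\|$ and $\|\gamma\|$ free. A learner told these norms could use them as side information.

## 5 Conclusions

Good test-time probing does not require the core signal to lie in a leading eigenspace, provided the freeze stage uses labels. Freezing the $r$ heaviest components costs a factor of at most $1+s/r$, and costs nothing under the hypotheses of the FTT bound. Theorem 2 gives the exact limit for all linear representations. Vector-valued labels and nonlinear features are not covered here.

## References

- Aimoldin, Chen, Mussabayeva, Liu (2026). Detecting a shift is not enough. arXiv:2610.08069.
- Bah, Rauhut, Terstiege, Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*.
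- Chang (1983). On using principal components before separating a mixture of two multivariate normal distributions. *Applied Statistics*.
- Chen, Lee, Setlur, Levine, Finn (2023). Project and Probe. arXiv:2302.05441.
- Chen, Rosenfeld, Sellke, Ma, Risteski (2021). Iterative feature matching. arXiv:2106.09913.
- Cook, Li, Chiaromonte (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*.
- Davis, Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*
- Holstege, Wouters, van Giersbergen, Diks (2026). Whitening improves robustness to spurious correlations in linear probes. arXiv:2609.39177.
- Ismagilov (1968). On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.*
- Kirichenko, Izmailov, Wilson (2023). Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*.
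- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Madow (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.*
- Mathé (1991). Random approximation of Sobolev embeddings. *J. Complexity*.
- Neuhaus, Augustin, Boreiko, Hein (2022). Spurious features everywhere. arXiv:2212.04871.
- Novak (1992). Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Balasubramaniam, Si, Li, Zhao (2023). Invariant-feature subspace recovery. arXiv:2311.00966.
- Ye, Zou, Zhang (2023). Freeze then Train. *AISTATS*. arXiv:2210.11075.

## A Proof of Theorems

### A.1 Proof of Theorem 1

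**Proof sketch.** We hide an informative plane inside two large eigenspaces of $H$. A label-free rule cannot locate the plane, and training extracts only the direction $v^*$ from it.

We first record the behavior of the flow. Write $\theta=(W_{sl},b)$, $L=\frac12(v-v^*)^\top H(v-v^*)$ and $\lambda_0=\lambda_{\min}(H)>0$.

**Lemma 2.** *Every trajectory of (2) converges to a critical point, and*
$$\int_t^\infty\|b_{sl}\|\,\|\dot\theta\|\le\sqrt{2L(t)/\lambda_0}.\tag{4}$$
*If $v^*\notin\operatorname{span}F$, then $v(t)\to v^*$ exponentially fast from almost every initialization.*

**The instance.** Start with scalar $x_1\sim N(0,K)$, scalar $x_2$, Gaussian noises, and $\beta=\gamma=\eta_{core}=1$. Then $C_1=K/(1+K)$. For $\eta_{spu}^2<C_1$, the instance is in $\mathcal P_1$. Its core weight is $K$ and its spurious weight is $B=(1+K)/\eta_{spu}^2$. By Lemma 1,
$$\frac{\ell_{te}(v^*)}{\mathrm{err}^*_{te}}=\frac{1+K}{1+K^2/(K+B)}.$$
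Fix $\eta_{spu}$ small enough that this ratio exceeds $K$.

Let $h_1,h_2$ be the eigenvalues of the $2\times2$ matrix $H$, and let $d=2D$. For each $j$, add $D-1$ independent $N(0,h_j)$ core coordinates with coefficient zero. Choose $U$ so that $H=\operatorname{diag}(h_1I_D,h_2I_D)$ and the two original eigenvectors become independent uniform unit vectors $u_1,u_2$ in the two blocks. Let $R$ be their span. The law of $x$ is always $N(0,H)$, so $F$ does not depend on $u_1,u_2$.

**Reduction to a fixed dimension.** Let $Z_j\in\mathbb R^{D\times(m+1)}$ consist of the block-$j$ parts of $u_j$, $F$ and $W_{sl}(0)$. The flow stays in the column spans of $Z_1$ and $Z_2$. The vectors $\mu$ and $\mu_{core}$ are fixed combinations of $u_1,u_2$, and $H$ is scalar on each block. Hence the probing errors depend only on $b(0)$ and the Gram matrices $Z_j^\top Z_j$. We may replace $Z_j$ by $(Z_j^\top Z_j)^{1/2}$ and work in $\mathbb R^{2(m+1)}$.

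Call a pair of Gram matrices *ideal* if
$$Z_j^\top Z_j=\operatorname{diag}\big(1,\,G_j,\,\tfrac c6I\big),\qquad G_j\succeq0,\quad G_1+G_2=I_r .$$
Ideal pairs form a compact set. By Chebyshev's inequality, the distance from the actual pair to this set tends to zero in probability.

**Lemma 3.** *For an ideal pair and $b_{sl}(0)\ne0$, the limit of the flow satisfies $v(\infty)=v^*$, $b_{sl}(\infty)\neq0$, $\operatorname{rank}W(\infty)=m$ and $\ell_{te}(W(\infty))=\ell_{te}(v^*)$.*

Fix such a $b(0)$ and an ideal pair. The probing error is continuous in $(W,u_1,u_2)$ where $W$ has full column rank. So there is a ball around $\theta(\infty)$ on which, for all nearby pairs, $\ell_{te}>K\,\mathrm{err}^*_{te}$ and $\|b_{sl}\|$ is bounded away from zero.

Choose $t_0$ so large that $\theta(t_0)$ is very close to the center and $L(t_0)$ is very small. By continuous dependence on initial data, both properties hold for all nearby pairs. By (4), their trajectories never leave the ball.

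The required inequality therefore holds on an open neighborhood of the compact ideal set. Its probability given $b(0)$ tends to one. Integrating over $b(0)$, and fixing a suitable $(u_1,u_2)$ for each $d$, completes the proof. ∎

### A.2 Proof of Theorem 2 and Proposition 1

**Proof sketch.** For the upper bound on the error, we find a matrix $Q$ with $a_T^\top Qa_T\le\|a_T\|^2$ for every admissible $T$. We then sample features from the directions where $Q$ is small. The matching lower bound uses components of equal weight.

**The learner.** Write $\rho=\rho(m,s)$ and work in the orthonormal basis $a_i/\|a_i\|$. It suffices to construct $M\in\mathbb R^{N\times N}$ with
$$0\preceq M\preceq I,\qquad \operatorname{tr}M\le m,\qquad a_T^\top Ma_T\ge\rho\|a_T\|^2\quad\text{whenever }|T|\ge N-s.\tag{5}$$

Indeed, write $M=\sum_j\pi_je_je_j^\top$ with $e_j$ orthonormal, and apply systematic sampling (Madow, 1949). Lay half-open intervals of lengths $\pi_j$ end to end in $[0,m)$. Keep those that meet a uniformly random translate of $\mathbb Z$. At most $m$ indices are kept, and index $j$ is kept with probability $\pi_j$. Output the corresponding features $C^{-1/2}e_j$, padded with zero columns. Then $\mathbb E\Pi_W=M$, and Lemma 1 gives
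$$\mathbb E\,\mathrm{eff}(W)\ge\frac{1+\rho A}{1+A}\ge\rho.$$

For every integer $k$ we have $k(4m-1-k)\le2m(2m-1)$, that is,
$$k-\frac{k(k-1)}{4m-2}\le m.\tag{6}$$
Taking $k=s+1$ shows that $\rho\le m/(s+1)$ always holds. So $M=\rho I$ satisfies (5) when $N\le s$.

Suppose now that $N>s$. For $p\in(0,1)^n$ with $\sum_ip_i=s$, define
$$Q(p)=\operatorname{diag}(1/p_i)-\frac{hh^\top}{n-s},\qquad h_i=\sqrt{1/p_i-1}.$$

**Lemma 4.** *The matrix $Q(p)$ is positive semidefinite. For $1\le k\le n$, the sum $\Lambda_k$ of its $k$ smallest eigenvalues satisfies*
$$\Lambda_k\ge\max\{k-1,\ k(k-1)/s\}.$$

Choose $\tau>0$ so that the numbers $p_i=w_i/(w_i+\tau)$ sum to $s$, and put $Q=Q(p)$. Then $1/p_i=1+\tau/w_i$ and $h_i\sqrt{w_i}=\sqrt\tau$. For $|T|\ge N-s$,
$$a_T^\top Qa_T=\|a_T\|^2+\tau|T|-\frac{\tau|T|^2}{N-s}\le\|a_T\|^2.\tag{7}$$

*Case $s\le2m-1$.* Take $M=\big(I-\frac{s}{4m-2}Q\big)_+$. The first condition in (5) follows from $Q\succeq0$, and the third follows from (7). If $M$ has rank $k$, then Lemma 4 and (6) give
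$$\operatorname{tr}M=k-\frac{s\Lambda_k}{4m-2}\le m.$$

*Case $s\ge2m-1$.* Take $M=\rho(2I-Q)_+$. The first condition holds because $\rho\le1/2$, and the third again follows from (7). If $M$ has rank $k$, then $\operatorname{tr}M=\rho(2k-\Lambda_k)$. For $k\le s$, Lemma 4 gives $2k-\Lambda_k\le k+1\le s+1$. For $k>s$, it gives $2k-\Lambda_k\le k(2s+1-k)/s\le s+1$. Hence $\operatorname{tr}M\le m$.

**No learner does better.** Let $y\sim N(0,1)$ and $x=\mu y+z$, with $z\sim N(0,C)$ independent of $y$. Split $\mathbb R^d$ into two orthogonal $C$-invariant subspaces, the first not orthogonal to $\mu$. Call the two parts of $x$ core and spurious. Gaussian regression of $y$ on the core part shows that this is an instance of our model, in which $\mu_{core}$ is the projection of $\mu$ on the first subspace. All such splits have the same training law.

Take $d=N=\max(2m,s+1)$, a diagonal $C$ with distinct entries, and $a=\sqrt w\,\mathbf 1$. Let the core coordinates $T$ be uniform among sets of size $N-s$. Every resulting instance is in $\mathcal P_s$, and $W$ is independent of $T$.

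The matrix $\mathbb E\,\mathbf 1_T\mathbf 1_T^\top/(N-s)$ has trace one and is invariant under permutations. Its eigenvalue on $\mathbf 1$ is $(N-s)/N$. Its other $N-1$ eigenvalues therefore equal $s/(N(N-1))$, which is no larger. Since $\Pi_W$ has rank at most $m$,
$$\mathbb E\,\mathrm{eff}(W)\le\frac1w+\frac{\mathbb E\|\Pi_W\mathbf 1_T\|^2}{N-s}\le\frac1w+1-\frac{s(N-m)}{N(N-1)}=\frac1w+\rho .$$
Letting $w\to\infty$ proves the minimax identity.

**Proof of (3).** Jensen's inequality gives the lower bound $1/\rho-1\ge s/(4m)$.

For the upper bound, put $r=\lceil\sqrt{sm}\rceil$ and $m'=m-r-1\ge m/2$. Combine the learner above at width $m'$ with the at most $r+1$ features $(F,v^*)$, where $F$ comes from Section 4.1. Inequality (8) below and Lemma 1 give $1/\mathrm{eff}\le1+s/r$ surely. Therefore
$$\mathbb E\Big[\frac1{\mathrm{eff}}-1\Big]\le\Big(1+\frac sr\Big)\mathbb E[1-\mathrm{eff}]\le\Big(1+\frac sr\Big)\frac s{4m'-2},$$
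which has the required form. ∎

**Proof of Proposition 1.** Use the Gaussian construction above with $C=I$ and $\mu=\varepsilon^{-2}e$, where $e$ is a unit vector. Let the core subspace be spanned by $u=\varepsilon e+\sqrt{1-\varepsilon^2}\,u'$, with $u'$ uniform on the unit sphere of $e^\perp$. Then $a_{core}=u/\varepsilon$. Lemma 1 gives
$$\mathbb E\,\mathrm{eff}(W)\le\varepsilon^2+\mathbb E\|\Pi_Wu\|^2\le2\varepsilon^2+\frac m{d-1}.$$
Let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 3

**Proof sketch.** Training supplies the sum of all components. The probe subtracts the spurious components that were frozen, and the remaining ones are light.

**The limiting subspace.** Let $V=\operatorname{span}(F,v^*)$. Let $S'$ be the set of indices $i>r$ outside $T$, and put $j=|S'|$ and $B=\|a_{S'}\|^2$. The space $C^{1/2}V$ contains $a$ and every frozen component, so it contains $a_T+a_{S'}$.

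If $j=0$, then $\mathrm{eff}(V)=1$. If $j\ge1$, at most $s-j$ of the first $r$ indices lie outside $T$. Hence $A\ge(r-s+j)w_r$, while $B\le jw_r$. Since $j\le s\le r$, this gives $B/A\le s/r$. Projecting $a_T$ on $a_T+a_{S'}$ yields
$$\|\Pi_Va_T\|^2\ge\frac{A^2}{A+B}\ge\frac{A}{1+s/r}.\tag{8}$$
By Lemma 1, $\ell_{te}(V)\le(1+s/r)\,\mathrm{err}^*_{te}$.

**Case (a).** Let $E$ be the span of the $k$ eigenvectors. It contains $\Sigma\beta$, so it is invariant under $C_1$. The core components are then orthogonal nonzero vectors in $E$, and $N\le k+s\le r+1$. Thus $C^{1/2}V$ contains every component, and $\mathrm{eff}(V)=1$.

**Case (b).** The only spurious component has weight $\sigma^2/\eta_{spu}^2$. If it were not frozen, then
$$A\ge r\sigma^2/\eta_{spu}^2\ge\sigma^2/\eta_{core}^2=A+1,$$
which is impossible. So $j=0$.

**Finite time.** If $v^*\in\operatorname{span}F$, then $\ell_{te}(W(t))\le\ell_{te}(V)$ for all $t$. Otherwise, write the best test predictor in $V$ as $F\alpha+\zeta v^*$. The predictor $F\alpha+\zeta v(t)$ lies in the span of $W(t)$. Its test loss is $\ell_{te}(V)+O(\|v(t)-v^*\|)$, and Lemma 2 gives the exponential remainder.

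**The hypotheses of the FTT bound.** These give $s=1$, $r>k$, and invertibility of $\Sigma-\eta_{spu}^2I$ on the top-$k$ eigenspace $E\ni\beta$. They also exclude the equality
$$\eta_{core}^2=\eta_{spu}^2\,\beta^\top(\Sigma-\eta_{spu}^2I)^{-1}\Sigma\beta.\tag{9}$$
It remains to verify (A1).

Suppose (A1) fails. Then the projection $u$ of $\mu_1=\Sigma\beta/\sigma$ on $\ker(C_1-\eta_{spu}^2I)$ is nonzero. It lies in $E$ and satisfies $(\Sigma-\eta_{spu}^2I)u=(\mu_1^\top u)\mu_1$, where $\mu_1^\top u=\|u\|^2\ne0$. Hence $\mu_1^\top(\Sigma-\eta_{spu}^2I)^{-1}\mu_1=1$. Multiplying by $\sigma^2$ and subtracting $\beta^\top\Sigma\beta$ gives (9), a contradiction. ∎

### A.4 Proof of Theorem 4

**Proof sketch.** The empirical components have the same combinatorial structure as the true ones, and they predict the efficiency of every representation uniformly well.

Let $\hat a_1,\dots,\hat a_{\hat N}$ be the plug-in components, and let $\hat\Pi_W$ project onto the span of $\hat C^{1/2}W$.

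**Lemma 5.** *If $\xi$ is below a small absolute constant, then with probability at least $1-\delta$ there is a set $\hat T$ with $|\hat T|\ge\hat N-s$ such that, for all $W$,*
$$\mathrm{eff}(W)=\frac{1+\|\hat\Pi_W\hat a_{\hat T}\|^2}{1+\|\hat a_{\hat T}\|^2}+O(\xi).$$
*The implied constant is absolute.*

The proofs of (5) and (8) use only the orthogonality of the components and the bound on the number deleted. They therefore apply to the plug-in components. For the randomized learner, the displayed fraction has expectation at least $\rho(m,s)$. This proves part 2.

For $\hat V=\operatorname{span}(\hat F,\hat C^{-1}\hat\mu)$, the fraction is at least $r/(r+s)\ge1/2$. So $1/\mathrm{eff}(\hat V)\le1+s/r+O(\xi)$. Lemma 2 applies to the empirical loss, because $\hat H\succeq\hat C\succ0$. The finite-time argument of A.3 then gives $\limsup_t\ell_{te}(W(t))\le\ell_{te}(\hat V)$, which proves part 1. ∎

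## B Proof of Lemmas

### B.1 Proof of Lemma 1

By (1), $\mathbb E_{te}xx^\top=C+\mu_{core}\mu_{core}^\top$ and $\mathbb E_{te}[xy]=\sigma\mu_{core}$. With $u=C^{1/2}v$,
$$\mathbb E_{te}(y-x^\top v)^2=(\sigma-u^\top a_{core})^2+\|u\|^2 .$$
The minimum over $u$ in the range of $\Pi_W$ is $\sigma^2/(1+\|\Pi_Wa_{core}\|^2)$. The unrestricted minimum is $\eta_{core}^2$. This gives both formulas.

The Sherman–Morrison formula gives $v^*=\sigma C^{-1}\mu/(1+\|a\|^2)$. The last claim follows directly from (A1) and (A2). ∎

### B.2 Proof of Lemma 2

We adapt the standard convergence argument for linear networks (see Bah et al., 2022) to a frozen block. Exponential decay under a trajectory assumption appears in the appendix of Ye et al. (2023).

From (2),
$$-\dot L=\|\dot\theta\|^2\ge\|b_{sl}\|^2\|g\|^2\ge2\lambda_0\|b_{sl}\|^2L.\tag{10}$$
While $L>0$, this gives $-\frac d{dt}\sqrt L\ge\sqrt{\lambda_0/2}\,\|b_{sl}\|\|\dot\theta\|$. If $L=0$, the flow is stationary. Integrating proves (4) on the interval of existence.

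By (4), $\|b_{sl}\|^2$ is bounded. The quantity $\|W_{sl}\|_F^2-\|b_{sl}\|^2$ is conserved, so $W_{sl}$ is bounded. Since $L$ decreases, $v$ is bounded, and so is $Fb_{fr}=v-W_{sl}b_{sl}$. The trajectory is therefore bounded and exists for all time. A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984).

At a critical point with $g\ne0$, we have $b_{sl}=0$ and $W_{sl}^\top g=0$. For a unit vector $e$, perturb $b_{sl}$ by $\varepsilon e$ and $W_{sl}$ by $\varepsilon\chi\,ge^\top$. The loss changes by
$$\varepsilon^2\big(\tfrac12e^\top W_{sl}^\top HW_{sl}e-\chi\|g\|^2\big)+O(\varepsilon^3).$$
Taking $\chi$ large shows that the Hessian has a negative eigenvalue.

We now use the following result of Lee et al. (2019). For a $C^1$ map with everywhere invertible Jacobian, the points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set. Applied to the time-one map of the flow, it gives $v(\infty)=v^*$ from almost every initialization.

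If $v^*\notin\operatorname{span}F$, this forces $b_{sl}(\infty)\ne0$. Then (10) gives exponential decay. ∎

### B.3 Proof of Lemma 3

Orthogonal changes among the frozen units, and among the trained units, commute with the flow and preserve column spans. So we may assume that $G_1,G_2$ are diagonal and that $b_{sl}(0)=(\zeta(0),0,\dots,0)$ with $\zeta(0)>0$.

The space is then an orthogonal sum of $m+1$ planes, on each of which $H=\operatorname{diag}(h_1,h_2)$. One plane is $R$, and each column of $W(0)$ lies in a plane of its own. By uniqueness of solutions, all trained columns except the first stay constant with head weight zero, since $g$ has no component in their planes. Call the first trained column $z$ and its head weight $\zeta$. Then
$$\dot\zeta=\sigma\mu^\top z-z^\top HFb_{fr}-\zeta\,z^\top Hz.\tag{11}$$

We claim that the first two terms are nonnegative while $\zeta>0$. In the plane $R$, we have $\dot z_j=\zeta(\sigma\mu_j-\zeta h_jz_j)$ and $z_j(0)=0$. Hence $\mu_jz_j\ge0$.

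Next consider the plane of a frozen column. Let that column have coordinates $\phi_1,\phi_2\ge0$ and head weight $\alpha$, and let $z$ have coordinates $-f_1,-f_2$ there. Then
$$\dot\alpha=-\sum_jh_j\phi_j(\phi_j\alpha-\zeta f_j),\qquad \dot f_j=\zeta h_j(\phi_j\alpha-\zeta f_j),\qquad f_j(0)=0 .$$
This linear system has nonnegative off-diagonal coefficients, so it preserves both the nonnegative and the nonpositive orthant. Thus $\alpha f_j\ge0$. The plane contributes $\sum_jh_j\phi_j\alpha f_j\ge0$ to $-z^\top HFb_{fr}$, which proves the claim.

Now (11) gives $\dot\zeta\ge-\zeta z^\top Hz$, so $\zeta(t)>0$ for all $t$. Suppose $\zeta(\infty)=0$. At the limiting critical point, $F^\top g=0$ and $F^\top\mu=0$ force $b_{fr}=0$. Then (11) forces $\mu^\top z(\infty)=0$. But $\mu^\top z$ is nonnegative, and its derivative $\zeta(\sigma\|\mu\|^2-\zeta\mu^\top Hz)$ is positive for large $t$. This is a contradiction.

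Hence $\zeta(\infty)>0$, so $g(\infty)=0$ and $v(\infty)=v^*$. The span of $W(\infty)$ is generated by $v^*\in R$ and $m-1$ orthogonal nonzero vectors in $R^\perp$. In the test environment, the latter give centered features independent of $(y,x^\top v^*)$. They do not lower the probing error. ∎

### B.4 Proof of Lemma 4

Order $p_1\ge\dots\ge p_n$, and let $q_1(p)\le\dots\le q_n(p)$ be the eigenvalues of $Q(p)$. Since $\sum_ip_ih_i^2=n-s$, the vector $(p_ih_i)_i$ lies in the kernel. Rank-one interlacing gives $q_2\ge1/p_1>1$. Hence $q_1=0$, $Q\succeq0$ and $\Lambda_k\ge k-1$. This settles the case $k\le s$.

**The case $k=n$.** We have $n\ge s+1$, and $\sum_i1/p_i\ge n^2/s$ by Cauchy–Schwarz. Therefore
$$\operatorname{tr}Q(p)=n+\Big(1-\frac1{n-s}\Big)\Big(\sum_i\frac1{p_i}-n\Big)\ge n+\frac{n(n-s-1)}s=\frac{n(n-1)}s.\tag{12}$$

**The case $s<k<n$.** We compare with a problem of size $k$. The sum $\sum_{i\le k}\max(p_i,\nu)$ is below $s$ at $\nu=p_k$ and above $s$ at $\nu=1$. Choose $\nu\in(p_k,1)$ where it equals $s$, and put $p_i'=\max(p_i,\nu)$ for $i\le k$. We claim that
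$$q_j(p)\ge q_j(p')\qquad\text{for all }j\le k.\tag{13}$$
Summing (13) and applying (12) to $p'$ then proves the lemma.

For $x>1$ different from every $1/p_i$, define
$$\Phi_p(x)=\sum_i\frac{h_i^2}{1/p_i-x}-(n-s)=s+(x-1)\sum_i\frac{p_i}{1-xp_i}.$$
Count the negative eigenvalues of
$$\begin{pmatrix}\operatorname{diag}(1/p_i)-xI&h\\h^\top&n-s\end{pmatrix}$$
through each of its two Schur complements. This shows that the number of eigenvalues of $Q(p)$ below $x$ is
$$\#\{i:p_i>1/x\}+\mathbf 1\{\Phi_p(x)>0\}.\tag{14}$$

Suppose (13) fails for some $j$. Then $j\ge2$, since both smallest eigenvalues vanish. Choose $x\in(q_j(p),q_j(p'))$ different from all $1/p_i$ and $1/p'_i$. Since $Q(p')\preceq I/\nu$, we have $1<x<1/\nu$.

The entries above $\nu$ are the same in $p$ and $p'$, so the first term in (14) is the same for both. The remaining entries have the same total in $p$ and $p'$. They are at most $\nu$ in $p$ and equal to $\nu$ in $p'$. Since $1/(1-xp_i)\le1/(1-x\nu)$ when $p_i\le\nu$, we obtain $\Phi_p(x)\le\Phi_{p'}(x)$.

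By (14), $Q(p)$ has no more eigenvalues below $x$ than $Q(p')$ has. This contradicts $q_j(p)<x<q_j(p')$. ∎

### B.5 Proof of Lemma 5

Put $\varepsilon=\sqrt{(d+\log(2/\delta))/n}$, so that $\varepsilon/\Delta\le\xi$. All implied constants below are absolute.

**Concentration.** Let $z=x-\mu y/\sigma$. The vector $(y/\sigma,C^{-1/2}z)$ is standard Gaussian. With probability at least $1-\delta$, its sample second-moment matrix is within $O(\varepsilon)$ of the identity (Vershynin, 2018, Theorem 4.6.1). We work on this event.

The matrix $C^{-1/2}\hat CC^{-1/2}$ is a Schur complement of that sample matrix, and $\hat\mu=\mu\hat\sigma/\sigma+\hat{\mathbb E}[zy]/\hat\sigma$. Hence
$$\|C^{-1/2}\hat CC^{-1/2}-I\|=O(\varepsilon),\qquad\|C^{-1/2}(\hat\mu-\mu)\|=O(\varepsilon)(1+\|a\|).\tag{15}$$

**The groups.** Match the eigenvalues of $C$ and $\hat C$ in sorted order. By (15) and the min–max principle, matched logarithms differ by $O(\varepsilon)<\Delta/4$. So no group mixes core and spurious eigenvalues, and all copies of one eigenvalue of $\Omega$ fall in one group. There are thus at most $s$ spurious groups. Let $\hat T$ index the components from the core groups.

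**The projections.** We use a relative form of the argument of Davis and Kahan (1970). Let $P$ project onto the core subspace, and let $E_\omega$ be the eigenprojection of $C$ for an eigenvalue $\omega$ of $\Omega$. Let $\hat P$ and $\hat E_\omega$ be the matched projections of $\hat C$.

Put $X=\hat C^{-1/2}C^{1/2}$ and $Y=X^{-\top}-X$. By (15), the singular values of $X$ are $1+O(\varepsilon)$, so $\|Y\|=O(\varepsilon)$. Since $X^{-\top}=\hat CXC^{-1}$,
$$(\hat C/\omega-I)\,\hat PXE_\omega=\hat PYE_\omega,$$
$$\hat E_\omega XP\,(\omega C^{-1}-I)=\hat E_\omega\big[(\omega\hat C^{-1}-I)X^{-\top}+Y\big]P .$$
Both right-hand sides have norm $O(\varepsilon)$. On the ranges of $\hat P$ and $P$ respectively, the factors $\hat C/\omega-I$ and $\omega C^{-1}-I$ have inverses of norm $O(1/\Delta)$. So $\hat PXE_\omega$ and $\hat E_\omega XP$ have norm $O(\varepsilon/\Delta)$. The $E_\omega$ are mutually orthogonal, as are the $\hat E_\omega$. Therefore
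$$\|\hat PX-XP\|=\Big\|\sum_\omega\big(\hat PXE_\omega-\hat E_\omega XP\big)\Big\|=O(\sqrt s\,\varepsilon/\Delta).$$

**The efficiency.** We have $\hat a_{\hat T}=\hat PXC^{-1/2}\hat\mu$, $a_{core}=Pa$ and $1+\|a\|^2=\kappa(1+A)$. The last display and (15) give
$$\|\hat a_{\hat T}-Xa_{core}\|=O(\xi)\sqrt{1+A}.$$
For every nonzero $W$, (15) also gives
$$\|\hat\Pi_WXa_{core}\|=\max_{0\ne v\in\operatorname{span}W}\frac{v^\top\mu_{core}}{\|\hat C^{1/2}v\|}=(1+O(\varepsilon))\,\|\Pi_Wa_{core}\|.$$
Combining the two estimates, for all $W$,
$$\|\hat\Pi_W\hat a_{\hat T}\|^2=\|\Pi_Wa_{core}\|^2+O(\xi)(1+A).$$
Apply this to $W$ and to $I_d$, and use Lemma 1. ∎
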